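\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}[1][Proof]{\noindent{\em #1:\/}}{\hfill $\Box$\par\medskip}

\begin{document}

\title{Bearing-based Formation with Growing Disturbances:\\ How Far Neutral Stability Can Be Relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines whether the adaptive bearing-based formation control law of Cheng and Huang still works when the exosystem is not neutrally stable. We keep their double-integrator agents, their undirected localizable formation, and their conditions on the gains. The position error always converges to zero. So does the velocity error if every coefficient of the exosystem polynomial is adapted. Our main result is an example showing that this fails if only the frequency-dependent coefficients are adapted. Let the disturbances be trigonometric polynomials multiplied by $e^{\alpha t}$, where $\alpha>0$ is known and arbitrarily small, and suppose that two adjacent followers model at least two sinusoids each. Then, for almost every choice of four frequencies, there are amplitudes and a dense set of initial phases for which the velocity error fails to converge to zero from almost every initial condition. Each of the two disturbances in the example is rejected when it acts alone. The failure cannot occur with one sinusoid per follower, and for fixed frequencies it is confined to a null set of amplitudes and phases.
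\end{abstract}

\section{Introduction}

In bearing-based formation control, the directions between neighbors prescribe the shape of a group of agents, and the leaders fix its position and scale \cite{zz16}. The class of disturbances that such a formation can reject has been enlarged several times. Constant disturbances were treated in \cite{zz17}, and disturbances with a known bound in \cite{trinh21}. Cheng and Huang \cite{ch} rejected trigonometric polynomials with unknown frequencies by a smooth law, which combines the canonical internal model \cite{nik} with a gradient update driven by the formation error. More recently, \cite{trinh26} treated leaderless single integrators under bounded disturbances whose bound is unknown, and \cite{hh} developed the canonical internal model into an adaptive observer of trigonometric polynomials for nonlinear plants.

All of these results concern bounded disturbances. In \cite{ch} and \cite{hh}, boundedness comes from the neutral stability of the exosystem. The Lyapunov function of \cite{ch} does not need this assumption: for any exosystem, it shows that the errors are bounded and square integrable. The assumption enters in the passage from square integrability to convergence, which uses a bounded regressor. The usual response to an unbounded regressor is to change the law by normalization or nonlinear damping \cite{na}, \cite{kkk}. To our knowledge, it has not been decided whether the unchanged law converges when its regressor comes from an unstable linear system.

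We show that the answer depends on which parameters are adapted, a choice that does not matter in \cite[Theorem 2]{ch}. Under the graph and gain conditions of \cite{ch}, we obtain the following results.
\begin{itemize}
\item The position error always converges to zero. If all coefficients of the exosystem polynomial are adapted, the velocity error does too, so neutral stability can be dropped (Theorem \ref{th1}).
\item Suppose that the disturbances are trigonometric polynomials multiplied by $e^{\alpha t}$, with $\alpha>0$ known, and that one parameter is adapted per unknown frequency. Then the velocity error converges to zero for almost all amplitudes and phases, and for all of them if each follower is subject to at most one sinusoid (Theorem \ref{th2}).
\item In the same setting, two sinusoids acting on each of two adjacent followers can prevent the velocity error from converging to zero. This happens for every $\alpha>0$ and all admissible gains (Theorem \ref{th3}), although each of the two disturbances is rejected when it acts alone (Theorem \ref{th4}).
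\end{itemize}
Thus \cite[Theorem 2]{ch}, with its free choice of parameterization, does not survive any shift of the exosystem spectrum to the right. Using the known growth rate to reduce the number of adapted parameters can destroy convergence.

The example works as follows. A parameter error orthogonal to a large regressor is stored almost without loss. When the regressor of one follower passes close to zero, this error can be released into a fast oscillation of the velocities. We arrange for the regressor of a neighbor to pass close to zero just afterwards, so that the neighbor absorbs the oscillation before the damping acts. The two followers repeat this exchange forever.

Several ingredients are borrowed from quantum mechanics. A single passage is described by the Landau--Zener formula \cite{zener}, \cite{majorana}, and the estimates between passages are adiabatic estimates in the sense of \cite{kato}. Tuning the phase between two passages is the principle of St\"uckelberg interferometry \cite{san}, and absorption as time-reversed emission is the idea of \cite{czkm}.

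Section \ref{sec2} gives the setting and states the problem. Section \ref{sec3} contains the convergence results and the example, and Section \ref{sec4} closes the paper.

\medskip
\noindent{\em Notation.} We write $\imath=\sqrt{-1}$ and $\TT=\RR/2\pi\mathbb Z$. The symbols $\otimes$, $\col$ and $A^+$ stand for the Kronecker product, stacking, and the Moore--Penrose inverse of $A$. For nonzero $\psi\in\RR^2$, $\psi^\perp$ is the unit vector obtained by rotating $\psi/\|\psi\|$ through $\pi/2$. The letter $C$ denotes positive constants that may change from line to line.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Preliminaries}

The agents move in $\RR^d$, $d\ge2$. The leaders share a constant velocity, and each follower $i\in\VV_f$ obeys
\begin{align*}
\dot p_i=v_i,\qquad \dot v_i=u_i+d_i .
\end{align*}
The sensing graph is fixed and undirected, with neighbor sets $\mathcal N_i$. The target formation $p^*$ translates with the leaders, which are at their target positions. Its bearings are $g_{ij}^*=(p_i^*-p_j^*)/\|p_i^*-p_j^*\|$. With $\mathbb P_{ij}=I_d-g^*_{ij}g^{*T}_{ij}$, follower $i$ measures $v_i$, the vector
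\begin{align*}
e_i=\sum_{j\in\mathcal N_i}\mathbb P_{ij}(p_i-p_j),
\end{align*}
and $\dot e_i$. Let $\tilde p$ and $\tilde v$ stack the position and velocity errors of the followers. The vectors $e_i$ stack to $B\tilde p$, where $B$ is the follower block of the bearing Laplacian. Its diagonal blocks are $\sum_{j\in\mathcal N_i}\mathbb P_{ij}$, and its off-diagonal blocks are $-\mathbb P_{ij}$ for adjacent followers and zero otherwise. It is symmetric and positive semidefinite. We impose the localizability condition of \cite{zz16}.

\begin{Assumption}\label{as1}
The matrix $B$ is positive definite.
\end{Assumption}

We will use the following classical result.

\begin{Lemma}[Landau--Zener formula \cite{zener}, \cite{majorana}, \cite{san}]\label{lz}
Let $a,b>0$ and $\psi(\tau)=\col(\tau,b)$. The solution $(y,\vartheta)\in\RR\times\RR^2$ of
\begin{align}\label{lzeq}
y'=-a\psi^T\vartheta,\qquad \vartheta'=a\psi y
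\end{align}
with $y(-K)=0$ and $\vartheta(-K)=\psi^\perp(-K)$ satisfies
\begin{align*}
\lim_{K\to\infty}\psi^\perp(K)^T\vartheta(K)=1-2e^{-\pi ab^2/2}.
\end{align*}
\end{Lemma}

\begin{Remark}
With $X=\col(\vartheta,y)$, equation \eqref{lzeq} reads $X'=a\col(-b,\tau,0)\times X$. This is the Bloch equation of a two-level system with sweep rate $a$ and minimal gap $ab$, whose transition probability is $e^{-\pi ab^2/2}$. Its flow preserves the Euclidean norm.
\end{Remark}

\subsection{Problem Formulation}

The next assumption replaces neutral stability. It allows polynomial and exponential growth.

\begin{Assumption}\label{as2}
For each $i\in\VV_f$, we have $\chi_i(\frac{d}{dt})d_i=0$, where $\chi_i$ is a monic real polynomial of known degree $q_i$ whose roots have nonnegative real parts.
\end{Assumption}

The design starts from a linear parameterization
\begin{align}\label{par}
\chi_i=\chi_i^o+\sum_{l=1}^{k_i}\theta_i^l\chi_i^l ,
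\end{align}
in which the polynomials $\chi_i^o,\chi_i^l$ are known, $\deg\chi_i^l<q_i$, and $\theta_i=\col(\theta_i^1,\dots,\theta_i^{k_i})$ is unknown. We single out two choices.

\begin{Definition}
The parameterization is \emph{full} if $\chi_i^1,\dots,\chi_i^{k_i}$ form a basis of the polynomials of degree less than $q_i$. The \emph{reduced} parameterization with known rate $\alpha\ge0$ applies to disturbances
\begin{align}\label{dist}
d_i(t)=e^{\alpha t}\Big(A_{i0}+\sum_{l=1}^{r_i}\re\big(A_{il}e^{\imath\omega_{il}t}\big)\Big),
\end{align}
where $A_{i0}\in\RR^d$, $A_{il}\in\mathbb C^d$, and $\omega_{i1},\dots,\omega_{ir_i}$ are distinct positive numbers. Here $\chi_i(\lambda)=(\lambda-\alpha)\prod_l((\lambda-\alpha)^2+\omega_{il}^2)$, and we take
\begin{align*}
k_i=r_i,\qquad \chi_i^o=(\lambda-\alpha)^{2r_i+1},\qquad \chi_i^l=(\lambda-\alpha)^{2l-1}.
\end{align*}
\end{Definition}

For $\alpha=0$, \eqref{dist} is the disturbance class of \cite{ch}, and \cite[Theorem 2]{ch} covers both choices. We say that a disturbance is \emph{rejected} if $\tilde p\to0$ and $\tilde v\to0$ for all initial states of the followers and their controllers.

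\begin{Problem}
Under Assumptions \ref{as1} and \ref{as2}, decide whether the adaptive law of \cite{ch} rejects every disturbance.
\end{Problem}

\section{Main Results}\label{sec3}

We first reduce the closed loop to a linear time-varying system, and then treat the two parameterizations in turn.

\subsection{The control law and its error system}

Let $(M_i,N_i)$ be a controllable single-input pair of order $q_i$ with $M_i$ Hurwitz, and let $\pi_i(\lambda)=\det(\lambda I-M_i)$. Define row vectors $E_i^o,E_i^l$ by
\begin{align*}
E_i^o(\lambda I-M_i)^{-1}N_i=1-\chi_i^o/\pi_i,\qquad E_i^l(\lambda I-M_i)^{-1}N_i=-\chi_i^l/\pi_i .
\end{align*}
With $E_i=E_i^o+\sum_l\theta_i^lE_i^l$, the matrix $M_i+N_iE_i$ has characteristic polynomial $\chi_i$. Hence $E_i$ is the vector obtained in \cite{ch} from a Sylvester equation. The adaptive law of \cite{ch} is
\begin{subequations}\label{law}
\begin{align}
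u_i&=(E_i^o\otimes I_d)\bar\eta_i+\rho_i\hat\theta_i-\kappa_pe_i-\kappa_v\dot e_i,\\
\dot\eta_i&=(M_i\otimes I_d)\bar\eta_i+(N_i\otimes I_d)u_i,\\
\dot{\hat\theta}_i&=-\Lambda_i\rho_i^T(e_i+\dot e_i),
\end{align}
\end{subequations}
where $\bar\eta_i=\eta_i-(N_i\otimes I_d)v_i$ and the $l$th column of $\rho_i$ is $(E_i^l\otimes I_d)\bar\eta_i$. Throughout the paper, the gains are arbitrary subject to the conditions of \cite{ch}:
\begin{align*}
\kappa_p>0,\qquad \kappa_v>1/\lambda_{\min}(B),\qquad \Lambda_i=\Lambda_i^T>0 .
\end{align*}

Whatever the input, $\dot{\bar\eta}_i=(M_i\otimes I_d)\bar\eta_i-(N_i\otimes I_d)d_i$. Since $\pi_i$ and $\chi_i$ are coprime, $\bar\eta_i$ is the sum of a forced response annihilated by $\chi_i(\frac d{dt})$ and a transient $\xi_i$ with $\dot\xi_i=(M_i\otimes I_d)\xi_i$. Let $\bar d_i$ be the unique solution of $\pi_i(\frac d{dt})\bar d_i=d_i$ annihilated by $\chi_i(\frac d{dt})$. Then $E_i\otimes I_d$ maps the forced response to $-d_i$, and $E_i^l\otimes I_d$ maps it to $\chi_i^l(\frac d{dt})\bar d_i$. Put
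\begin{align}\label{Phi}
\Phi_i=\big[\chi_i^1(\tfrac d{dt})\bar d_i\ \cdots\ \chi_i^{k_i}(\tfrac d{dt})\bar d_i\big]\Lambda_i^{1/2},\qquad
\vartheta_i=\Lambda_i^{-1/2}(\theta_i-\hat\theta_i).
\end{align}
Let $\Phi$ be block diagonal with blocks $\Phi_i$, and let $\vartheta$ and $\xi$ stack the $\vartheta_i$ and $\xi_i$. Set $s=\tilde p+\tilde v$, $x=\col(\tilde p,s)$ and $Y=\col(x,\vartheta)$. When $\xi=0$, the closed loop is
\begin{align}\label{nom}
\dot{\tilde p}=s-\tilde p,\qquad \dot s=Fx-\Phi\vartheta,\qquad \dot\vartheta=\Phi^TBs,
\end{align}
where $Fx=(I-\kappa_vB)(s-\tilde p)-\kappa_pB\tilde p$. The Lyapunov function of \cite{ch} becomes the positive definite form
\begin{align*}
V=\|Y\|_V^2=\tilde p^T\big((\kappa_p+\kappa_v)B^2-B\big)\tilde p+s^TBs+\|\vartheta\|^2 .
\end{align*}
Along \eqref{nom},
\begin{align*}
\dot V=-2\kappa_p\|B\tilde p\|^2-2\tilde v^T(\kappa_vB^2-B)\tilde v\le-C^{-1}\|x\|^2 .
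\end{align*}
Thus the transition matrix $U(t_2,t_1)$ of \eqref{nom} does not increase $\|\cdot\|_V$ for $t_2\ge t_1$, and $x$ is bounded and square integrable. Since $\dot{\tilde p}$ is bounded, $\tilde p\to0$. The next lemma transfers these facts to arbitrary $\xi(0)$.

\begin{Lemma}\label{red}
Under Assumptions \ref{as1} and \ref{as2}, every closed-loop solution has $Y$ bounded and $\tilde p\to0$. If $s\to0$ for every solution of \eqref{nom}, the disturbance is rejected. Otherwise, $\limsup_{t\to\infty}\|\tilde v(t)\|>0$ for almost every initial condition of the closed loop.
\end{Lemma}

\begin{Proof}
Fix $\xi(0)$. Then $Y$ satisfies \eqref{nom} with an additional term that is affine in $Y$ and bounded by $Ce^{-t/C}(1+\|Y\|_V)$. By variation of constants and Gronwall's inequality, $Y$ is bounded. For the same reason, the perturbed and unperturbed solutions that agree at time $T$ differ by at most $Ce^{-T/C}(1+\|Y(T)\|_V)$ on $[T,\infty)$. Letting $T\to\infty$ proves the first two claims.

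Suppose that a solution of \eqref{nom} has $\limsup\|s\|>0$. Then so does the perturbed solution that agrees with it at a sufficiently late time. Hence the values of $Y(0)$ for which $s\to0$ form a proper, possibly empty, affine subspace. The pair $(Y(0),\xi(0))$ is an invertible affine function of the closed-loop initial state, so Fubini's theorem gives the last claim.
\end{Proof}

The difficulty is that $\dot s$ may be unbounded. We therefore work with functions $W$ that measure $x$ together with the part of $\vartheta$ that acts on it.

\begin{Lemma}\label{avg}
Consider a solution of \eqref{nom} and intervals $\mathcal J_k=[t_k-\varsigma,t_k+\varsigma]$, with $\varsigma>0$ fixed and $t_k\to\infty$.
\begin{enumerate}
\item[(a)] If functions $J$ and $W\ge0$ satisfy $|J|+|\dot J+W|\le C\|x\|$ on these intervals, then $\int_{\mathcal J_k}(\varsigma-|t-t_k|)W\,dt\to0$.
\item[(b)] Suppose that on these intervals $\Phi$ has constant rank, and $\Phi^+$ and its derivative are uniformly bounded. Then the minimum over $\mathcal J_k$ of $W=V-\|(I-\Phi^+\Phi)\vartheta\|^2$ tends to zero.
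\end{enumerate}
\end{Lemma}

\begin{Proof}
Integration by parts bounds the integral in (a) by $C\int_{\mathcal J_k}\|x\|\,dt$, which tends to zero because $x$ is square integrable. For (b), take $J=\vartheta^T\Phi^+s$. Since $Y$ and $\Phi\Phi^+$ are bounded,
\begin{align*}
\dot J=-\vartheta^T\Phi^+\Phi\vartheta+O(\|x\|)=-W+O(\|x\|),
\end{align*}
so (a) applies.
\end{Proof}

\subsection{The full parameterization}

\begin{Theorem}\label{th1}
Under Assumptions \ref{as1} and \ref{as2}, for any parameterization \eqref{par}, the law \eqref{law} keeps $\tilde v$ and all $\hat\theta_i$ bounded and gives $\tilde p\to0$. If every follower uses a full parameterization, every disturbance is rejected.
\end{Theorem}

\begin{Proof}
The first claim is part of Lemma \ref{red}. For a full parameterization, $\lambda\chi_i^l$ is congruent modulo $\chi_i$ to a linear combination of $\chi_i^1,\dots,\chi_i^{k_i}$. By \eqref{Phi}, there is therefore a constant matrix $S$ with
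\begin{align}\label{regular}
\dot\Phi=\Phi S .
\end{align}
Let $\Gamma=(I+\Phi^T\Phi)^{-1}$. The matrices $\Gamma$, $\Phi\Gamma$, $\Phi\Gamma\Phi^T$ and $\Phi^T\Phi\Gamma=I-\Gamma$ have norm at most one. By \eqref{regular}, the derivatives
\begin{align*}
\dot\Gamma=-\Gamma S^T(I-\Gamma)-(I-\Gamma)S\Gamma,\qquad
\tfrac d{dt}(\Phi\Gamma)=\Phi\Gamma S\Gamma-\Phi\Gamma S^T(I-\Gamma)
\end{align*}
are bounded as well.

Along a solution of \eqref{nom}, set $W=V-\vartheta^T\Gamma\vartheta\ge s^TBs$ and $J=s^T\Phi\Gamma\vartheta$. Then
\begin{align*}
\dot W&=\dot V-\vartheta^T\dot\Gamma\vartheta-2s^TB\Phi\Gamma\vartheta=O(1),\\
\dot J&=-\vartheta^T(I-\Gamma)\vartheta+(Fx)^T\Phi\Gamma\vartheta+s^T\tfrac d{dt}(\Phi\Gamma)\vartheta+s^T\Phi\Gamma\Phi^TBs=-W+O(\|x\|).
\end{align*}
Lemma \ref{avg}(a) applies to every sequence $t_k\to\infty$. As $W$ is nonnegative and Lipschitz, $W\to0$. Hence $s\to0$, and Lemma \ref{red} completes the proof.
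\end{Proof}

\begin{Remark}
Identity \eqref{regular} is a matrix counterpart of the regularity of signals used in \cite{sb}. It prevents a large regressor from coming close to a loss of rank in a short time. The reduced parameterization does not have this property.
\end{Remark}

\subsection{The reduced parameterization: convergence}

For the reduced parameterization, \eqref{dist} and \eqref{Phi} give
\begin{align}\label{Phired}
\Phi_i(t)=e^{\alpha t}\sum_{l=1}^{r_i}\re\big(Z_{il}e^{\imath\omega_{il}t}\big)f_i(\omega_{il})^T,\qquad
Z_{il}=\frac{\imath\omega_{il}A_{il}}{\pi_i(\alpha+\imath\omega_{il})},
\end{align}
where $f_i(\omega)=\Lambda_i^{1/2}\col(1,-\omega^2,\dots,(-\omega^2)^{r_i-1})$. The vectors $f_i(\omega_{il})$ form a basis of $\RR^{r_i}$. If some amplitudes vanish, the component of $\vartheta_i$ orthogonal to the remaining vectors $f_i(\omega_{il})$ is constant in \eqref{nom} and does not act on $x$. We discard such components.

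\begin{Theorem}\label{th2}
Let Assumption \ref{as1} hold, let every follower use the reduced parameterization with $\alpha>0$, and fix the frequencies. The law \eqref{law} rejects the disturbance \eqref{dist} for Lebesgue almost every choice of the $A_{il}$. It also rejects every disturbance \eqref{dist} in which each $d_i$ contains at most one sinusoid.
\end{Theorem}

\begin{Proof}
For the first claim, draw the real and imaginary parts of the $Z_{il}$ as independent standard Gaussian vectors. For each $t$, the matrix $Z_i(t)$ with columns $\re(Z_{il}e^{\imath\omega_{il}t})$ is a standard Gaussian $d\times r_i$ matrix. Almost surely, every $\Phi_i(0)$ has full rank.

Suppose that $r_i>d$. If $\sigma_{\min}(Z_i(t))\le\varepsilon$, some row lies within $\sqrt d\,\varepsilon$ of the span of the others. That span has codimension at least two, so this event has probability at most $C\varepsilon^2$. Apply this bound with $\varepsilon=2k^{-3}$ on a grid of mesh $k^{-4}$ in $[k,k+1]$. Since $Z_i$ is Lipschitz, the Borel--Cantelli lemma shows that, almost surely, $\sigma_{\min}(Z_i(t))\ge t^{-3}$ for all large $t$.

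For such $i$ and $t$, put $\Pi_i=I-\Phi_i^+\Phi_i$ and $G_i=(\Phi_i\Phi_i^T)^{-1}\dot\Phi_i\Pi_i$. Then $\|G_i\|+\|\dot G_i\|\le Ct^Ce^{-\alpha t}$. We have $\Pi_i\dot\vartheta_i=0$, and differentiating $\Phi_i\Pi_i=0$ and $\Pi_i^2=\Pi_i$ gives $\vartheta_i^T\dot\Pi_i\vartheta_i=-2(\Phi_i\vartheta_i)^TG_i\vartheta_i$. Substituting $\Phi_i\vartheta_i=(Fx)_i-\dot s_i$, we obtain
\begin{align*}
\frac d{dt}\big(\|\Pi_i\vartheta_i\|^2-2s_i^TG_i\vartheta_i\big)=-2s_i^T\dot G_i\vartheta_i-2(Fx)_i^TG_i\vartheta_i .
\end{align*}
The right side is integrable, so $\|\Pi_i\vartheta_i\|^2$ has a limit. Hence so does
\begin{align*}
W=V-\sum_{i:\,r_i>d}\|\Pi_i\vartheta_i\|^2\ge s^TBs .
\end{align*}

The function $e^{-\alpha t}\Phi(t)$ is almost periodic and Lipschitz. It therefore stays in a small neighborhood of $\Phi(0)$ on arbitrarily late intervals of a fixed length. On these intervals, Lemma \ref{avg}(b) applies, and its function $W$ coincides with ours. So the limit of $W$ is zero, and $s\to0$.

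For the second claim, each block $\Phi_i$ that remains after discarding is a single column, which vanishes only at isolated times. Repeat the last paragraph with $W=V$, replacing $t=0$ by a time at which none of these columns vanishes. In both cases Lemma \ref{red} completes the proof.
\end{Proof}

\subsection{The reduced parameterization: an example without convergence}

We now show that the exceptional set in Theorem \ref{th2} cannot be removed. Call $\omega\in\RR^4$ \emph{Diophantine} if, for some $C,\gamma>0$,
\begin{align}\label{dio}
|k^T\omega|\ge C^{-1}\|k\|^{-\gamma}\quad\text{for all nonzero }k\in\mathbb Z^4 .
\end{align}
Almost every vector is Diophantine. One example is $\col(1,\sqrt2,\sqrt3,\sqrt5)$.

\begin{Theorem}\label{th3}
Let Assumption \ref{as1} hold, and let every follower use the law \eqref{law} with the reduced parameterization and $\alpha>0$. Suppose that two followers, labeled $1$ and $2$, are adjacent and have $r_1,r_2\ge2$. Let $c\in\RR^d$ be a unit vector orthogonal to $g_{12}^*$, and let $\omega=\col(\omega_{11},\omega_{12},\omega_{21},\omega_{22})$ be a Diophantine vector with positive entries. Then there are $A_1,A_2>0$ and a dense set of phases $\varphi\in\TT^4$ with the following property. Under the disturbances
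\begin{align}\label{ex}
d_i(t)=A_ie^{\alpha t}\big(\sin(\omega_{i1}t+\varphi_{i1})+\sin(\omega_{i2}t+\varphi_{i2})\big)c,\qquad i=1,2,
\end{align}
with all other followers undisturbed, $\limsup_{t\to\infty}\|\tilde v(t)\|>0$ for almost every initial condition.
\end{Theorem}

The proof needs some notation and three lemmas. Let $c_i$ be a stacked vector whose only nonzero block is a multiple of $c$ at follower $i$, scaled so that $c_i^TBc_i=1$. Since $c^T\mathbb P_{12}c=1$ and $B>0$, the signs can be chosen so that
\begin{align*}
H=[c_i^TBc_j]_{i,j=1,2}=\begin{bmatrix}1&h\\h&1\end{bmatrix},\qquad 0<h<1 .
\end{align*}
After discarding, $\vartheta_i$ lies in the plane spanned by $f_i(\omega_{i1})$ and $f_i(\omega_{i2})$, which we identify isometrically with $\RR^2$. By \eqref{Phired}, system \eqref{nom} becomes
\begin{gather}
\dot{\tilde p}=s-\tilde p,\qquad \dot s=Fx-\sum_{i=1}^2c_i\phi_i^T\vartheta_i,\qquad \dot\vartheta_i=\phi_ic_i^TBs,\label{two}\\
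\phi_i(t)=e^{\alpha t}\sum_{l=1}^2f_{il}\sin(\omega_{il}t+\varphi_{il}).\notag
\end{gather}
Here $f_{i1},f_{i2}\in\RR^2$ are linearly independent and proportional to $A_i$. A constant shift has been absorbed into $\varphi$, which does not affect density. We choose $A_i$ and the identification with $\RR^2$ so that
\begin{align}\label{slope}
\omega_{i1}f_{i1}+\omega_{i2}f_{i2}=\col(1,0).
\end{align}

Wherever $\phi_i(t)\ne0$, let $z_i=(\phi_i^\perp)^T\vartheta_i$, and let $D_i(t)$ be the state with $\vartheta_i=\phi_i^\perp(t)$ and all other components zero. Let $Y_*$ be the state with $s=(c_1-c_2)/\sqrt{2(1-h)}$ and all other components zero. These states have $V=1$. Finally, put
\begin{align*}
\delta_i^\varphi(t)=\sum_{l=1}^2|\sin(\omega_{il}t+\varphi_{il})|,\qquad
\II_\varphi(t_1,t_2)=\sum_{i=1}^2\int_{t_1}^{t_2}\frac{e^{-\alpha t}}{\delta_i^\varphi(t)^3}\,dt .
\end{align*}
As $\delta_i^\varphi$ is Lipschitz, it has no zero on an interval where $\II_\varphi$ is finite.

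The first lemma shows that $D_i$ is preserved while the regressor stays away from zero.

\begin{Lemma}\label{store}
If $\delta_i^\varphi>0$ on $[t_1,t_2]$, every solution of \eqref{two} satisfies
\begin{align}\label{adia}
|z_i(t_2)-z_i(t_1)|\le C\|Y(t_1)\|_V\Big(\max_{t\in\{t_1,t_2\}}\frac{e^{-\alpha t}}{\delta_i^\varphi(t)^2}+\int_{t_1}^{t_2}\frac{e^{-\alpha t}}{\delta_i^\varphi(t)^3}\,dt\Big).
\end{align}
If also $t_2\ge t_1+1$, then
\begin{align}\label{adia2}
\|U(t_2,t_1)D_i(t_1)-D_i(t_2)\|_V\le C_0\,\II_\varphi(t_1,t_2)^{1/2}.
\end{align}
The constants $C$ and $C_0$ do not depend on $\varphi,t_1,t_2$.
\end{Lemma}

\begin{Proof}
Let $G=\det[\phi_i\ \dot\phi_i]/\|\phi_i\|^3$. Since $\dot\vartheta_i$ is parallel to $\phi_i$ and $c_1^Tc_2=0$,
\begin{align*}
\dot z_i=-G\phi_i^T\vartheta_i=G\,c_i^T(\dot s-Fx)/\|c_i\|^2 .
\end{align*}
We have $\|\phi_i\|\ge C^{-1}e^{\alpha t}\delta_i^\varphi$, $\|\dot\phi_i\|+\|\ddot\phi_i\|\le Ce^{\alpha t}$, and $\delta_i^\varphi\le2$. Hence
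\begin{align*}
|G|\le Ce^{-\alpha t}(\delta_i^\varphi)^{-2},\qquad |G|+|\dot G|\le Ce^{-\alpha t}(\delta_i^\varphi)^{-3}.
\end{align*}
Integrating the term with $\dot s$ by parts gives \eqref{adia}. On an interval of length at least one, $\max|G|\le\int(|G|+|\dot G|)\,dt$, so the boundary terms are absorbed by the integral. For the solution starting at $D_i(t_1)$, we have $z_i(t_1)=1$ and $\|Y(t_2)-D_i(t_2)\|_V^2\le2-2z_i(t_2)$. This gives \eqref{adia2}.
\end{Proof}

The second lemma describes one exchange. When both regressors pass close to zero at almost the same time, a rescaling of \eqref{two} will lead to the model
\begin{align}\label{model}
y_i'=-\psi_i^T\vartheta_i,\qquad \vartheta_i'=\psi_i(Hy)_i,\qquad
\psi_1=\col(\tau+L,b),\qquad \psi_2=\col(\tau-L,b),
\end{align}
where $y\in\RR^2$ and the prime denotes $d/d\tau$. We fix
\begin{align*}
a=\sqrt{1-h^2},\qquad b=\sqrt{2\ln2/(\pi a)},
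\end{align*}
so that the limit in Lemma \ref{lz} is zero. Write $R_i=\|\psi_i\|$, $R=\diag(R_1,R_2)$ and $\vartheta_i=w_i\psi_i/R_i+z_i\psi_i^\perp$. Then \eqref{model} reads
\begin{align}\label{polar}
y'=-Rw,\qquad w'=RHy-bR^{-2}z,\qquad z'=bR^{-2}w ,
\end{align}
and the energy $y^THy+\|w\|^2+\|z\|^2$ is conserved. Let $y_*=\col(1,-1)/\sqrt{2(1-h)}$.

\begin{Lemma}\label{exch}
There is a sequence of values $L\to\infty$ along which the solution of \eqref{polar} with $(y,w,z)(-L^2)=(0,0,\col(1,0))$ satisfies
\begin{align*}
(y,w,z)(0)\to(y_*,0,0),\qquad (y,w,z)(L^2)\to(0,0,\col(0,-1)).
\end{align*}
\end{Lemma}

\begin{Proof}
In Steps 1--4 we work on $[-L^2,0]$, where $b\le R_1\le R_2$ and $R_2\ge L$. Constants in $O(\cdot)$ depend only on $h$. The symbol $o(1)$ refers to $L\to\infty$ with an auxiliary number $K\ge1$ fixed.

\emph{Step 1: $z$ changes only near $\tau=-L$.} We have $z_i'=-bR_i^{-3}y_i'$. By integration by parts, $z_i$ changes by $O((\min R_i)^{-3})$ on any interval on which $R_i$ is monotone. Thus $z_2=O(L^{-3})$ throughout, $z_1(-L-K)=1-O(K^{-3})$, and $z_1$ changes by $O(K^{-3})$ on $[-L+K,0]$.

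\emph{Step 2: the faster oscillation is not excited.} Let $\mu=R_1/R_2$. From $|R_i'|\le1$ and $|R_i''|\le1/R_i$, we get $\mu'=O(1/R_2)$ and $\mu''=O(1/(R_1R_2))$. The squared singular values of $H^{1/2}\diag(\mu,1)$ differ by $((1-\mu^2)^2+4h^2\mu^2)^{1/2}$, which is positive for all $\mu\in[0,1]$ because $h\ne0$. Hence there is a singular value decomposition
\begin{align*}
H^{1/2}R=\nu_+\ell_+m_+^T+\nu_-\ell_-m_-^T
\end{align*}
in which $\ell_\pm$, $m_\pm$ and $\nu_\pm/R_2$ are smooth functions of $\mu\in[0,1]$, and $\nu_+-\nu_-\ge C^{-1}R_2$. Since $\nu_+\nu_-=aR_1R_2$, also $\nu_-\ge C^{-1}R_1$. At $\mu=0$ we may take
\begin{align}\label{muzero}
m_+=\col(0,1),\quad m_-=\col(1,0),\quad \ell_+=H^{1/2}m_+,\quad \ell_-=aH^{-1/2}m_- .
\end{align}

Put $\zeta_\pm=\ell_\pm^TH^{1/2}y+\imath m_\pm^Tw$, so that $|\zeta_+|^2+|\zeta_-|^2+\|z\|^2=1$. The vectors $\ell_+'$ and $m_+'$ are parallel to $\ell_-$ and $m_-$, and the first entry of $m_+$ is $O(\mu)$. Therefore \eqref{polar} gives
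\begin{subequations}
\begin{align}
\zeta_+'&=\imath\nu_+\zeta_++\mu'\big(Q_1(\mu)\zeta_-+Q_2(\mu)\bar\zeta_-\big)+O(1/(R_1R_2)),\\
\zeta_-'&=\imath\nu_-\zeta_-+O(1/R_1),\label{slow}
\end{align}
\end{subequations}
with smooth complex functions $Q_1,Q_2$. Define
\begin{align*}
\hat\zeta=\zeta_++\frac{\mu'Q_1}{\imath(\nu_+-\nu_-)}\zeta_-+\frac{\mu'Q_2}{\imath(\nu_++\nu_-)}\bar\zeta_- .
\end{align*}
The two fractions are $O(R_2^{-2})$, and their derivatives are $O(R_1^{-1}R_2^{-2})$. It follows that $\hat\zeta'=\imath\nu_+\hat\zeta+O(1/(R_1R_2))$. Now $\hat\zeta(-L^2)=0$ and $\int_{-L^2}^0d\tau/(R_1R_2)=O(\ln L/L)$. Hence $\zeta_+=O(\ln L/L)$ uniformly on $[-L^2,0]$.

\emph{Step 3: the first passage empties $z_1$.} On $|\tau+L|\le K$ we have $\mu=o(1)$, so \eqref{muzero} gives
\begin{align*}
\zeta_+=(Hy)_2+\imath w_2+o(1),\qquad \zeta_-=ay_1+\imath w_1+o(1).
\end{align*}
By Step 2, $(Hy)_1=a^2y_1+h(Hy)_2=a^2y_1+o(1)$. Thus $(ay_1,\vartheta_1)$ solves \eqref{lzeq} in the time $\tau+L$, up to an input that is $o(1)$. By Step 1 and conservation of energy, its value at $\tau=-L-K$ is within $O(K^{-3/2})$ of the initial value in Lemma \ref{lz}. Consequently,
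\begin{align}\label{after}
z_1(-L+K)=z^K+O(K^{-3/2})+o(1),\qquad \zeta_-(-L+K)=\zeta^K+O(K^{-3/2})+o(1).
\end{align}
Here $z^K$ and $\zeta^K$ are the corresponding values for the solution in Lemma \ref{lz}. They do not depend on $L$, they satisfy $|\zeta^K|^2=1-(z^K)^2$, and $z^K\to0$ as $K\to\infty$. Using Steps 1 and 2, and letting first $L$ and then $K$ tend to infinity, we find
\begin{align}\label{mid}
z(0)\to0,\qquad \zeta_+(0)\to0,\qquad |\zeta_-(0)|\to1\qquad\text{as }L\to\infty .
\end{align}

\emph{Step 4: choice of $L$.} Fix a large $K$. By \eqref{after} and Steps 1 and 2, for all large $L$ we have $|\zeta_-|\ge1/2$ on $[-L+K,0]$, and $\zeta_-(-L+K)$ lies in the half-plane $\re(\zeta/\zeta^K)>0$. So $\arg\zeta_-$ has a branch that is continuous in $(L,\tau)$ and bounded on the line $\tau=-L+K$. By \eqref{slow},
\begin{align*}
\arg\zeta_-(0)=\int_{-L+K}^0\nu_-\,d\tau+O(L)\ge C^{-1}(L-K)^2-CL .
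\end{align*}
By the intermediate value theorem, there are arbitrarily large $L$ for which $\zeta_-(0)$ is real and has a prescribed sign. At $\tau=0$ we have $\mu=1$ and $H^{-1/2}\ell_-=\pm y_*$. With the matching sign, \eqref{mid} gives the first limit in the lemma.

\emph{Step 5: the second passage reverses the first.} Let $P$ exchange the two coordinates of $\RR^2$. Since $PR(-\tau)P=R(\tau)$ and $PHP=H$, the function
\begin{align*}
\tau\mapsto\big(-Py(-\tau),\,Pw(-\tau),\,-Pz(-\tau)\big)
\end{align*}
also solves \eqref{polar}. As $-Py_*=y_*$, its difference from $(y,w,z)$ at $\tau=0$ tends to zero along our sequence. By conservation of energy, the same holds at $\tau=L^2$. There the new solution equals $(0,0,\col(0,-1))$.
\end{Proof}

The third lemma inserts an exchange at a late time by a small change of the phases. It rests on three elementary facts.

First, for zero phases,
\begin{align}\label{F1}
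\delta_i^0(t)\ge C^{-1}\min(|t|,|t|^{-\gamma}).
\end{align}
Indeed, let $k_l$ be an integer nearest to $\omega_{il}t/\pi$, so that $|\omega_{il}t-\pi k_l|\le\frac\pi2\delta_i^0(t)$. If $k_1=k_2=0$, then $|t|\le C\delta_i^0(t)$. Otherwise, \eqref{dio} gives $C^{-1}|t|^{-\gamma}\le|k_1\omega_{i2}-k_2\omega_{i1}|\le C\delta_i^0(t)$.

Second, let $\gamma_0=1/(\gamma+5)$. For every $\varphi$ there are arbitrarily large $T$ such that
\begin{align}\label{F2}
\operatorname{dist}_{\TT^4}(\varphi,-\omega T)\le T^{-\gamma_0}.
\end{align}
To see this, rescale a fixed smooth bump so that it has mean one on $\TT^4$ and is supported within distance $\varepsilon=(2T_0)^{-\gamma_0}$ of zero. By its Fourier series and \eqref{dio}, its average along $\varphi+\omega t$ over $T_0\le t\le2T_0$ is $1+O(\varepsilon^{-\gamma-4}/T_0)$. This is positive for large $T_0$.

Third, on any time interval of unit length,
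\begin{align}\label{F3}
\operatorname{meas}\{\varphi:\ \delta_i^\varphi(t)<\varepsilon\text{ for some $t$ in the interval}\}\le C\varepsilon ,
\end{align}
because $(\varphi_{i1},\varphi_{i2})$ must lie within $C\varepsilon$ of one of four segments of bounded length in $\TT^2$. Call $\varphi$ \emph{typical} if $\delta_i^\varphi(t)\ge t^{-2}$ for $i=1,2$ and all large $t$. By \eqref{F3} and the Borel--Cantelli lemma, almost every $\varphi$ is typical.

\begin{Lemma}\label{ins}
Let $\varphi$ be typical, $t_0\ge1$, $\II_\varphi(t_0,\infty)<\infty$, $i\in\{1,2\}$ and $\varepsilon>0$. Every neighborhood of $\varphi$ contains a typical $\hat\varphi$ for which there are times $t_0+1\le t^-<T<t^+$ such that
\begin{align}\label{cost}
\II_{\hat\varphi}(t_0,t^-)<\II_\varphi(t_0,\infty)+\varepsilon,\qquad \II_{\hat\varphi}(t^+,\infty)<\varepsilon,
\end{align}
and such that, for the phases $\hat\varphi$,
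\begin{align}\label{event}
\|U(T,t^-)D_i(t^-)+(-1)^iY_*\|_V<\varepsilon,\qquad \|U(t^+,t^-)D_i(t^-)+D_{3-i}(t^+)\|_V<\varepsilon .
\end{align}
\end{Lemma}

\begin{Proof}
Exchanging the labels of the two followers changes only the sign of $Y_*$, so we may take $i=1$. Fix a large $L$ from Lemma \ref{exch}. Define $\beta^*\in\RR^4$ by
\begin{align*}
\sum_l\beta^*_{1l}f_{1l}=\col(L,b),\qquad \sum_l\beta^*_{2l}f_{2l}=\col(-L,b),
\end{align*}
so that $\|\beta^*\|\le CL$. For large $T$ and $\beta$ near $\beta^*$, set
\begin{align*}
\Delta=e^{-\alpha T/2},\qquad \hat\varphi=-\omega T+\Delta\beta,\qquad t^\pm=T\pm\Delta L^2 .
\end{align*}

Use the time $\tau=(t-T)/\Delta$. By \eqref{slope}, $\Delta\phi_j(T+\Delta\tau)\to\psi_j(\tau)$ for $j=1,2$, uniformly on $|\tau|\le L^2$, as $T\to\infty$ and $\beta\to\beta^*$. The terms of \eqref{two} without a regressor acquire the factor $\Delta$ and vanish in the limit. On its invariant subspace $\tilde p=0$, $s=y_1c_1+y_2c_2$, the limit system is \eqref{model}, and $V$ is its energy. By Lemma \ref{exch} and continuous dependence, \eqref{event} holds for all large $T$ and all $\beta$ in a ball around $\beta^*$. The radius of this ball can be taken independent of $T$ and at most one.

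Choose a large $T$ satisfying \eqref{F2}. Then $\hat\varphi$ is within $2T^{-\gamma_0}$ of $\varphi$. As $\beta$ ranges over the ball, $\hat\varphi$ fills a set whose measure is a fixed multiple of $e^{-2\alpha T}$. By \eqref{F3}, the phases for which $\delta_j^{\hat\varphi}(t)<e^{-\alpha t/4}$ for some $j$ and some $t\ge T^2$ have measure $O(e^{-\alpha T^2/4})$. We can therefore choose $\beta$ so that $\hat\varphi$ is typical and lies outside this set.

It remains to estimate $\II_{\hat\varphi}$. We split the time axis into four parts, and note that $|\delta_j^{\hat\varphi}(t)-\delta_j^0(t-T)|\le CL\Delta$.
\begin{itemize}
\item On $[t_0,T^{\gamma_0/3}]$, the function $\delta_j^\varphi$ is at least a fixed multiple of $T^{-2\gamma_0/3}$, while $|\delta_j^{\hat\varphi}-\delta_j^\varphi|\le CT^{-\gamma_0}$. The contribution is at most $\II_\varphi(t_0,\infty)$ times a factor that tends to one as $T\to\infty$.
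\item For $T^{\gamma_0/3}\le t\le T^2$ with $|t-T|\ge1$, \eqref{F1} gives $\delta_j^{\hat\varphi}\ge C^{-1}T^{-2\gamma}$. The contribution is $O(T^{6\gamma}\exp(-\alpha T^{\gamma_0/3}))$.
\item For $\Delta L^2\le|t-T|\le1$, \eqref{F1} gives $\delta_j^{\hat\varphi}\ge C^{-1}|t-T|$ because $L$ is large. Also $e^{-\alpha t}\le C\Delta^2$. The contribution is at most $CL^{-4}$, with $C$ independent of $L$ and $T$.
\item For $t\ge T^2$, the contribution is $O(e^{-\alpha T^2/4})$.
\end{itemize}
Taking first $L$ and then $T$ large enough gives \eqref{cost}.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{th3}]
Choose $\varepsilon_0,\varepsilon_1,\ldots>0$ so that the numbers $\bar\varepsilon_k=C_0(\varepsilon_{k-1}+\varepsilon_k)^{1/2}+\varepsilon_k$, $k\ge1$, have sum less than $1/2$. Let $i_k=1$ for odd $k$ and $i_k=2$ for even $k$. Given any closed ball $\mathcal O_0\subset\TT^4$ of positive radius, take a typical $\varphi^0$ in its interior and a time $t_0\ge1$ with $\II_{\varphi^0}(t_0,\infty)<\varepsilon_0$.

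Suppose that $\varphi^{k-1}$ is typical, lies in the interior of $\mathcal O_{k-1}$, and satisfies $\II_{\varphi^{k-1}}(t_{k-1},\infty)<\varepsilon_{k-1}$. Apply Lemma \ref{ins} with $i=i_k$ and $\varepsilon=\varepsilon_k$. It gives a typical $\varphi^k$ in the interior of $\mathcal O_{k-1}$ and times $T_k=T$ and $t_k=t^+$, with $\II_{\varphi^k}(t_k,\infty)<\varepsilon_k$. By \eqref{adia2}, \eqref{cost} and \eqref{event}, the phases $\varphi^k$ satisfy
\begin{equation}\label{stage}
\begin{aligned}
\|U(T_k,t_{k-1})D_{i_k}(t_{k-1})+(-1)^{i_k}Y_*\|_V&<\bar\varepsilon_k,\\
\|U(t_k,t_{k-1})D_{i_k}(t_{k-1})+D_{i_{k+1}}(t_k)\|_V&<\bar\varepsilon_k .
\end{aligned}
\end{equation}
The left sides are continuous in the phases near $\varphi^k$. Hence \eqref{stage} holds on a closed ball $\mathcal O_k\subset\mathcal O_{k-1}$ of positive radius centered at $\varphi^k$, and the induction continues.

Take $\varphi\in\bigcap_k\mathcal O_k$, and let $Y$ be the solution of \eqref{two} with $Y(t_0)=D_1(t_0)$. Since $U$ is linear and does not increase $\|\cdot\|_V$, the errors in \eqref{stage} at most add up. Each $Y(T_k)$ is therefore within $1/2$ of $Y_*$ or $-Y_*$, and so $s(T_k)^TBs(T_k)>1/4$. As $T_k\ge t_0+k$, the function $s$ does not tend to zero. Lemma \ref{red} gives the conclusion for these phases, and $\mathcal O_0$ was arbitrary.
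\end{Proof}

\begin{Remark}
The law \eqref{law} uses only the desired bearings, so we have not needed the no-collision assumption of \cite{ch}. That assumption would not exclude the example. System \eqref{two} is linear, and scaling down its solution makes the position error as small as desired for all $t\ge0$.
\end{Remark}

Finally, we show that the failure comes from the interaction of the two followers.

\begin{Theorem}\label{th4}
In the setting of Theorem \ref{th3}, replace one of the two disturbances \eqref{ex} by zero. Then the other is rejected for every choice of its phases.
\end{Theorem}

\begin{Proof}
Say $d_2=0$, and discard $\vartheta_2$. By Lemma \ref{red}, it suffices to rule out a solution of \eqref{two} with $\inf_k\|s(t_k)\|>0$ for some $t_k\to\infty$. Scale such a solution so that $V\to1$. Put $W=V-z_1^2\ge s^TBs$ and $\delta=\delta_1^\varphi$.

We claim that $W\to0$ along any sequence of times tending to infinity on which $\delta$ is bounded away from zero. Indeed, $\delta$ is then bounded away from zero on surrounding intervals of a fixed length. On these intervals, the minimum of $W$ tends to zero by Lemma \ref{avg}(b), and its oscillation tends to zero by \eqref{adia}.

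It follows that $\delta(t_k)\to0$, so the two sines in $\phi_1$ have zeros $T_k$ and $\hat T_k$ whose distances from $t_k$ tend to zero. For a small fixed $\varsigma$ and $|t-T_k|\le\varsigma$, we have $\delta(t)\ge C^{-1}(|t-T_k|+|\hat T_k-T_k|)$. Let $\Delta_k=e^{-\alpha T_k/2}$. Applying the claim at $T_k\pm\varsigma$ and then \eqref{adia}, we obtain, uniformly for $0<|t-T_k|\le\varsigma$,
\begin{align}\label{Wb}
W(t)\le\frac{C\Delta_k^2}{(|t-T_k|+|\hat T_k-T_k|)^2}+o(1).
\end{align}
Since $s$ is continuous and $s(t_k)$ stays away from zero, both $(t_k-T_k)/\Delta_k$ and $(\hat T_k-T_k)/\Delta_k$ are bounded.

Use the time $\tau=(t-T_k)/\Delta_k$ and pass to a subsequence. Then $\Delta_k\phi_1$ converges locally uniformly to a nonconstant affine function $\psi$, and $Y$ converges to a solution of the limit system. This solution has $V\equiv1$ and $s\not\equiv0$, and \eqref{Wb} gives $W\le C\tau^{-2}$. In the limit system, $\tilde p$ and the class of $s$ modulo $c_1$ are constant, so both vanish. Writing $s=yc_1$, we have
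\begin{align*}
y'=-\psi^T\vartheta_1,\qquad \vartheta_1'=\psi y,\qquad \lim_{\tau\to\pm\infty}z_1^2=1 .
\end{align*}
If the line $\psi$ passes through the origin, then $z_1^2$ is constant, which forces $y\equiv0$. Otherwise, an orthogonal change of coordinates and a time shift give the form \eqref{lzeq} for some $a,b>0$. Lemma \ref{lz} then yields $\lim_{\tau\to\infty}|z_1|=|1-2e^{-\pi ab^2/2}|<1$. Both cases are contradictions.
\end{Proof}

\section{Conclusion}\label{sec4}

We have examined the role of neutral stability in the adaptive bearing-based law of \cite{ch}, under the graph and gain conditions of that paper. The assumption is not needed for the convergence of the positions, nor for that of the velocities if the parameterization is full. With the reduced parameterization it cannot be dropped. For every positive growth rate, two sinusoids on each of two adjacent followers can produce velocity peaks that never die out, although this requires exceptional amplitudes and phases. Our example uses exponential growth. We have not decided whether the reduced law with $\alpha=0$ can fail for polynomially growing disturbances caused by repeated frequencies.

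\end{document}
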